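# A Sharp Threshold for Integer Solutions to Random Two-Sided Max-Linear Systems with Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many random two-sided max-linear equations in $n$ unknowns can be satisfied by an integer vector. The coefficients are independent and identically distributed, lie on a fixed grid $\frac1q\mathbb Z$, and have an exponential upper tail. We prove that the probability of an integer solution falls from one to zero at $\alpha_n n$ equations, where $\alpha_n$ is explicit. For integer coefficients, $\alpha_n$ oscillates and has no limit. For a fixed tail rate and large $q$ it has order $q^{-1/2}$, while the corresponding constant for real solutions tends to $1/2$. We also find the integer threshold for two-sided inequalities whose coefficients are continuously distributed with an exponential tail.

**Keywords** Max-linear system · Integer vector · Random matrix · Sharp threshold

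**Mathematics Subject Classification** 15A80 · 60C05

## 1 Introduction

Max-algebra is linear algebra with maximum in place of addition and addition in place of multiplication [1]. A two-sided system (TSS) $Ax=Bx$ expresses that two families of products are completed simultaneously. Its integer solutions are the schedules in which every processor starts at a whole unit of time.

Integer solutions for non-integer data were studied by Butkovič and MacCaig [2–4]. Such a solution requires, in every row, an entry of $A$ and an entry of $B$ with equal fractional parts. In [4] they solved the integer max-linear optimization problem in strongly polynomial time when each row has exactly one such pair (Property OneFP). They argued informally that this is typical of randomly generated solvable systems, and asked for conditions for integer solvability when the property fails.

For a given rational system, integer solvability can now be decided efficiently. For integer $x$, the inequality $a_{ij}+x_j\le (Bx)_i$ is equivalent to $x_j\le\max_k(\lfloor b_{ik}-a_{ij}\rfloor+x_k)$. The problem therefore reduces to a mean payoff game [5], and these games have strongly polynomial algorithms; see Comin [6], who builds on work of OpenAI. An algorithm does not, however, tell us how many equations can typically be satisfied, or how much is lost by requiring integrality.

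Random mean payoff games were used to analyse running times in [7,8]. For positive real solutions of conventional linear systems, solvability thresholds go back to Wendel [9] and Cover [10], whose arguments count regions of hyperplane arrangements. We know of no earlier threshold for integer solutions of max-linear systems.

In this paper we find that threshold for independent, identically distributed entries with any fixed precision and an exponential upper tail (Theorem 4.1). A row then typically contains of order $n^2$ pairs with equal fractional parts, so Property OneFP fails.

The proof exchanges the equations, one at a time, for random upper bounds on single variables. Exchanges of this kind underlie the interpolation method for diluted spin systems [11], where they give bounds in one direction. We obtain matching bounds by processing each equation one fractional part at a time. The use of the sum $\sum_j\omega^{x_j}$ to describe random maxima is familiar from acyclic models with Gumbel weights [12].

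## 2 Defining the Problem

We write $\oplus$ and $\wedge$ for the componentwise maximum and minimum. Products of matrices and vectors are max-algebraic:
$$(Ax)_i=\max_j(a_{ij}+x_j),\qquad a^Tx=\max_j(a_j+x_j).$$
All other operations are conventional. For a scalar $k$, the vector $x+k$ has components $x_j+k$. Solutions are always finite.

**Assumption 2.1** An integer $q\ge1$ and reals $\omega>1$, $\gamma>0$ are fixed, and $h:=1/q$. The entries of the $m\times n$ matrices $A$ and $B$ are independent, with a common fixed law on $h\mathbb Z$ satisfying
$$\mathbb P(a_{ij}=s)\sim\gamma\,\omega^{-s}\qquad(s\to+\infty,\ s\in h\mathbb Z).$$

Exponential, Laplace, logistic and Gumbel variables, rounded down to multiples of $h$, all satisfy this assumption. Elements of $h\mathbb Z$ are called *levels*. Sums and products over $r$ or $s$ run over levels.

**Definition 2.1** Put $\lambda_s:=\gamma\omega^{-s}/(1-\omega^{-1})$ and $p(u):=2e^{-u}-e^{-2u}$. For $\theta,t>0$, define
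$$\sigma(\theta):=(1-\omega^{-1})\sum_{k\in\mathbb Z}\theta\omega^k e^{-\theta\omega^k},$$
$$\zeta(t):=2(1-\omega^{-1})\sum_{s}\lambda_st\,e^{-\lambda_st}\prod_{s<r<s+1}p(\lambda_rt),$$
and
$$\alpha_n:=\max_{\theta>0}\ \frac{\sigma(\theta)}{\zeta\big(n\sigma(\theta)/\theta\big)}.$$

The function $p$ decreases from 1 to 0. The functions $\sigma$ and $\zeta$ are positive and continuous, with $\sigma(\omega\theta)=\sigma(\theta)$ and $\zeta(\omega^ht)=\zeta(t)$. Hence the maximum exists, and $\sigma,\zeta,\alpha_n$ are bounded above and away from zero. Also, $\zeta(t')/\zeta(t)\to1$ uniformly as $t'/t\to1$. We put $\sigma^*:=\max\sigma$.

A quantity is *negligible*, written $\mathrm{neg}$, if it is $\mathcal O(n^{-C})$ for every $C$. For nonnegative quantities, $X\lesssim Y$ means $X\le(1+o(1))Y+\mathrm{neg}$, and $X\approx Y$ means that $X\lesssim Y$ and $Y\lesssim X$. Error terms depend only on the law of the entries and on tolerances declared to be fixed.

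**Remark 2.1** The informal argument in [4] is valid in the opposite limit. Fix $m$ and $n$, let the entries be independent roundings of a variable with bounded unimodal density, and let $q\to\infty$. Each fractional part has probability $\mathcal O(1/q)$. So the probability that every row has a pair with equal fractional parts, and some row has two, is $\mathcal O(q^{-m-1})$. By the Cauchy–Schwarz inequality, the zero vector is a solution with probability $\Omega(q^{-m})$. Conditionally on integer solvability, each row therefore has exactly one pair with probability $1-\mathcal O(1/q)$.

## 3 Preliminary Results

A set $S\subseteq\mathbb Z^n$ is a *cone* if it is closed under $\oplus$ and under $x\mapsto x+k$, $k\in\mathbb Z$. The integer solutions of a TSS form a cone. If $S\ne\emptyset$ and $w\in\mathbb Z^n$, then $\{x\in S:x\le w\}$ has a greatest element $\pi(w)$, and
$$\pi(w\wedge w')=\pi(\pi(w)\wedge w').\tag{3.1}$$

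**Lemma 3.1** *If $\pi(w\wedge(w'+1))\le w'$, then $\pi(w\wedge(w'+1))=\pi(w)$. In particular, $\pi(w)=x$ if and only if $\pi(w\wedge(x+1))=x$.*

*Proof* Let $x=\pi(w\wedge(w'+1))$ and $z=\pi(w)\ge x$. Suppose that $z\ne x$, and put $k=\max_j(z_j-x_j)-1\ge0$. The vector $x\oplus(z-k)$ lies in $S$, is at most $w$, and is at most $x+1\le w'+1$. It exceeds $x$ in some component, a contradiction. For the last statement, take $w'=x$. □

A *bound* is an isotone function $F:\mathbb Z^n\to\mathbb Z$ with $F(x+k)=F(x)+k$ for $k\in\mathbb Z$. The next lemma uses one-at-a-time replacement, as in the percolation comparisons of [13].

**Lemma 3.2** *Let $S$ be a cone and $J$ a set of coordinates. Let $(F_j)_{j\in J}$ and $(\tilde F_j)_{j\in J}$ be two families of independent random bounds such that $\mathbb P(F_j(x)\ge0)\le\mathbb P(\tilde F_j(x)\ge0)$ for all $j$ and $x$. Then the probability that*
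$$x\in S,\qquad x_j\le F_j(x)\quad(j\in J)$$
*has a solution does not decrease when every $F_j$ is replaced by $\tilde F_j$.*

*Proof* Replace the bounds one at a time. Given all bounds except the $j$th, the other constraints define a cone $S'$. The set $\{x\in S':x_j=0\}$ is countable and closed under $\oplus$, so the events $\{F_j(x)\ge0\}$ indexed by it form a directed family. The conditional probability of solvability is therefore the supremum of $\mathbb P(F_j(x)\ge0)$ over this set. □

The *mass* of $x\in\mathbb Z^n$ is
$$T(x):=\sum_j\omega^{x_j}.$$

We now define the random upper bounds that will replace the equations.

**Definition 3.1** Let $N_{jk}$, for $1\le j\le n$ and $k\in\mathbb Z$, be independent Poisson variables with means $\nu_k$, where
$$0<\theta'\le\frac{\nu_k}{(\omega-1)\omega^k}\le\theta''\qquad(k\in\mathbb Z).$$
The vector $w$ with $w_j=\min\{k:N_{jk}>0\}$ is a *cap* with *rates* $\nu_k$ and *intensity in* $[\theta',\theta'']$. It is *standard of intensity* $\theta$ if $\theta'=\theta''=\theta$.

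The minimum of independent caps is a cap, and their rates add. For every $x$,
$$e^{-\theta''T(x)}\le\mathbb P(x\le w)\le e^{-\theta'T(x)}.$$
A standard cap can be written as $w_j=\lfloor\log_\omega(\eta_j/\theta)\rfloor$, where the $\eta_j$ are independent exponential variables of mean one. Then $\theta\omega^{w_j}\le\eta_j$, and summation gives $\mathbb E\,\theta\omega^{w_j}=\sigma(\theta)$. In particular $\sigma^*<1$. By Bernstein's inequality, for fixed $\delta>0$ and uniformly in $\theta$,
$$\mathbb P\big(|\theta T(w)-n\sigma(\theta)|\ge\delta n\sigma(\theta)\big)=\mathrm{neg}.\tag{3.2}$$

The next lemma shows that a small change of rates hardly affects the law of $\pi(w)$, even on rare events. Its proof uses the likelihood ratio on a stopping set, an idea found in [14].

**Lemma 3.3** *Let $w$ and $\tilde w$ be caps with intensity in $[\theta,(1+n^{-0.9})\theta]$. Then*
$$\mathbb E\,g(\pi(\tilde w))\approx\mathbb E\,g(\pi(w)),$$
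*uniformly over $\theta>0$, nonempty cones $S$ and functions $g:\mathbb Z^n\to[0,1]$.*

*Proof* Let the rates of $w$ and $\tilde w$ be $\nu_k$ and $(1+e_k)\nu_k$, so that $|e_k|\le n^{-0.9}$. Put $X=\pi(w)$. By Lemma 3.1, the event $\{X=x\}$ depends only on the $N_{jk}$ with $k\le x_j$. Summing over $x$ gives $\mathbb E\,g(\pi(\tilde w))=\mathbb E[L_e\,g(X)]$ for every $g\ge0$, where
$$L_e=\prod_j\prod_{k\le X_j}(1+e_k)^{N_{jk}}\exp(-e_k\nu_k).$$

Put $\rho=n^{0.3}$ and $f_k=(1+e_k)^\rho-1$. Since $f_k-\rho e_k=\mathcal O(n^{-1.2})$, we have
$$L_e^\rho\le L_f\exp\big(Cn^{-1.2}\theta T(X)\big)$$
for a constant $C$. The factor $L_f$ changes the rates to $(1+f_k)\nu_k$. Under these rates, $\theta T(X)\le\theta T(w)$ is stochastically dominated by $2\sum_j\eta_j$. Hence $\mathbb EL_e^\rho\le2$ for large $n$. By Hölder's inequality,
$$\mathbb E\,g(\pi(\tilde w))\le2^{1/\rho}\big(\mathbb E\,g(X)\big)^{1-1/\rho}.$$
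The right-hand side is $(1+o(1))\mathbb E\,g(X)$ if $\mathbb E\,g(X)\ge\exp(-n^{0.1})$, and is negligible otherwise. Exchanging the two caps completes the proof. □

## 4 The Threshold for Integer Solvability

Our aim is to prove the following.

**Theorem 4.1** *Let $A,B$ satisfy Assumption 2.1, and fix $\varepsilon\in(0,1)$.*

(i) *If $m\le(1-\varepsilon)\alpha_nn$, then $Ax=Bx$ has an integer solution with probability $1-\mathrm{neg}$.*

(ii) *If $m\ge(1+\varepsilon)\alpha_nn$, then the probability that it has an integer solution is negligible.*

### 4.1 The Cost of One Equation

For a cone $S$ and an independent standard cap $w$ of intensity $\theta$, define
$$G_S(t,\theta):=\mathbb P\big(\exists x\in S:\ x\le w,\ T(x)\ge t\big).$$
If $S$ is random, the probability includes its randomness. The function $G_S$ is nonincreasing in both arguments.

Let $S^+=\{x\in S:a^Tx=b^Tx\}$, where $a,b$ are independent random rows as in Assumption 2.1. We show that, at mass $t$, this equation acts like an additional intensity $\zeta(t)/t$.

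**Proposition 4.1** *Fix $\delta\in(0,1)$. There are constants $\kappa,C>0$ such that, uniformly over cones $S$ and $t,\theta>0$ with $\theta t\ge\delta n$,*

(a) $G_{S^+}(t,\theta)\ge G_S\big(t,\theta+(1+\delta)\zeta(t)/t\big)-\mathrm{neg}$,

(b) $G_{S^+}(t,\theta)\le G_S\big(t,\theta+(1-\delta)\zeta(t)/t\big)+C\,G_S\big((1+\kappa)t,\theta\big)+\mathrm{neg}$.

*Proof* We may assume that $S$ is deterministic and nonempty. Put $U=\{x:T(x)\ge t\}$.

*Step 1: Ties.* For a level $s$, let $x(s)$ be the greatest $x\in S$ with
$$x\le w,\qquad a^Tx<s,\qquad b^Tx<s.$$
It is nondecreasing in $s$, equals $\pi(w)$ for large $s$, and lies outside $U$ for small $s$.

Say that there is a *tie at $s$* if $a^Tx(s+h)=b^Tx(s+h)=s$. In that case $x(s+h)\in S^+$. Conversely, if $x\in S^+$, $x\le w$ and $a^Tx=s$, then $x\le x(s+h)$ and there is a tie at $s$. Thus $G_{S^+}(t,\theta)$ is the probability of a tie at some $s$ with $x(s+h)\in U$.

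Since $x(s-1)\ge x(s)-1$ for all $s$, a tie at $s$ implies a tie at $s-1$. For $s\le r<s+1$, define
$$E_{s,r}=\{x(s+h)\in U,\ x(s)\notin U,\ \text{no tie at any level in }[s,r]\},$$
and put $E_s=E_{s,s+1-h}$. On $E_s$ there is no tie at any level $r\ge s$. The events $E_s$ are disjoint, and
$$G_S(t,\theta)-G_{S^+}(t,\theta)=\sum_s\mathbb P(E_s).\tag{4.1}$$

*Step 2: Separating the fractional parts.* We first modify the law of the small entries; this is justified at the end of the step. Let $s^*$ be the least level with $\omega^{s^*}\ge\sqrt n$. Put
$$\mu(s)=\log\frac{\mathbb P(a_1\le s)}{\mathbb P(a_1<s)}\quad(s\ge s^*),\qquad \mu(s)=\gamma\omega^{-s}\quad(s<s^*).$$
Then $\mu(s)=(1+o(1))\gamma\omega^{-s}$ uniformly in $s$. Replace each entry of $a$ and $b$ by the highest point of an independent Poisson process on $h\mathbb Z$ with means $\mu(s)$. The old and new entries can be coupled to agree whenever either is at least $s^*$.

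Let $(u_s)_j$ be $s-1$ minus the highest point in $s+\mathbb Z$ of the process for $a_j$. Define $v_s$ from $b$ in the same way. Then:

- $u_s$ and $v_s$ are independent caps with rates $\mu(s-1-k)$, and hence with intensity $(1+o(1))\lambda_s$;
- $u_{s+1}=u_s+1$ and $v_{s+1}=v_s+1$;
- caps belonging to different fractional parts are independent.

Moreover,
$$x(s)=\pi\Big(w\wedge\bigwedge_{r\ge s}(u_r\wedge v_r)\Big).$$

For a given level $r$, put $w'=\bigwedge_{r<r'<r+1}(u_{r'}\wedge v_{r'})$, omitting $w'$ if $q=1$. Define
$$x^0=\pi(w\wedge w'),\qquad \bar x=\pi(w\wedge w'\wedge(u_r+1)),\qquad x^1=\pi(w\wedge w'\wedge u_r).$$
Thus $x^1\le\bar x\le x^0\le\pi(w)$. There is no tie at $r$ exactly when $x(r+h)\le v_r$ or $x(r+h)\le u_r$. Lemma 3.1 gives two facts.

(F1) $x(r+h)\le v_r$ if and only if $\bar x\le v_r$. In that case $x(r+h)=\bar x$ and $x(r)=x^1$.

(F2) $x(r+h)\le u_r\wedge v_r$ if and only if $x^0\le u_r\wedge v_r$. In that case $x(r+h)=x(r)=x^0$.

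Note that $\bar x$ and $x^1$ do not depend on $v_r$, and $x^0$ depends on neither $u_r$ nor $v_r$. Write
$$\varphi(x)=\mathbb P(x\le v_r)=e^{-(1+o(1))\lambda_rT(x)}.$$

Let $s_1$ be the largest level with $\lambda_{s_1}t>\log^2n$. By (F1) and symmetry,
$$\mathbb P\big(x(s_1+h)\in U,\ \text{no tie at }s_1\big)\le2e^{-(1-o(1))\log^2n}=\mathrm{neg}.\tag{4.2}$$

Outside a negligible event, $\theta\omega^{w_j}\le\log^2n$ for all $j$. Since $\theta t\ge\delta n$, this gives $s^*+w_j<s_1$ for large $n$. Entries below $s^*$ then affect neither $x(s)$ nor the ties at levels $s\ge s_1$. Outside the event in (4.2), these levels decide whether there is a tie with $x(s+h)\in U$. Hence the modification changes $G_{S^+}(t,\theta)$ negligibly, and we use the modified law from now on.

*Step 3: The effect of a small cap.* Put
$$D=nt\,\big(G_S(t,\theta)-G_S(t,\theta+1/(nt))\big).$$
Let $\tilde w$ have intensity in $[\theta,\theta+\mathcal O(\log^2n)/t]$. Let $w''$ be an independent cap of intensity $(1+o(1))d$, where $n^{-1/2}\le dt=\mathcal O(\log^2n)$. We claim that
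$$\mathbb P(\pi(\tilde w)\in U)-\mathbb P(\pi(\tilde w\wedge w'')\in U)\approx Dd.\tag{4.3}$$

By (3.1), adding one standard cap of intensity $1/(nt)$ to $\tilde w$ lowers the probability by $\mathbb E\,g(\pi(\tilde w))$, for a fixed function $g$ with values in $[0,1]$. By Lemma 3.3, this is $\approx D/(nt)$. The cap $w''$ lies stochastically between two minima of $(1+o(1))dnt$ such caps. Adding them one at a time proves (4.3).

*Step 4: Removing the fractional parts one at a time.* Let $s$ satisfy
$$n^{-1/3}\le\lambda_st\le\log^2n.\tag{4.4}$$

First take $r=s$. On $E_{s,s}$ we have $x(s)\ne x(s+h)$, so the event in (F2) does not occur. By (F1) and symmetry,
$$\mathbb P(E_{s,s})=2\,\mathbb E\big[\varphi(\bar x);\ \bar x\in U,\ x^1\notin U\big].\tag{4.5}$$
The rates of $u_s$ exceed those of $u_s+1$ by the rates of a cap of intensity $(1+o(1))(1-\omega^{-1})\lambda_s$. Therefore (4.3) gives
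$$\mathbb P(\bar x\in U,\ x^1\notin U)=\mathbb P(\bar x\in U)-\mathbb P(x^1\in U)\approx(1-\omega^{-1})\lambda_sD.\tag{4.6}$$

Now take $s<r<s+1$, and condition on the caps of all fractional parts other than that of $r$. This fixes $w'$ and the caps at levels $s,\dots,r-h$. By (3.1), the vectors $x(s),\dots,x(r)$ are then functions of $x(r)$. So the indicator of $E_{s,r-h}$ equals $g(x(r))$, for a function $g$ that vanishes outside $U$. By (F1), (F2) and inclusion–exclusion, the conditional probability of $E_{s,r}$ is
$$2\,\mathbb E[g(x^1)\varphi(\bar x)]-\mathbb E[g(x^0)\varphi(x^0)^2].\tag{4.7}$$

By (3.1), the vectors $x^0$, $x^1$ and $x(r)$ arise by applying one fixed map to $\pi(w)$, $\pi(w\wedge u_r)$ and $\pi(w\wedge u_r\wedge v_r)$. Lemma 3.3 therefore lets us pass between them in the expectation of any function with values in $[0,1]$.

*Step 5: Proof of* (a). In (4.7), use $\varphi(\bar x)\le\varphi(x^1)$, and then replace $x^1$ and $x^0$ by $x(r)$. For $x\in U$,
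$$2\varphi(x)-\varphi(x)^2\le p(\lambda_rt)+o(1).$$
Averaging over the conditioning, we obtain
$$\mathbb P(E_{s,r})\le\big(p(\lambda_rt)+o(1)\big)\mathbb P(E_{s,r-h})+\mathrm{neg}.$$
Together with (4.5) and (4.6), this yields
$$\mathbb P(E_s)\lesssim2(1-\omega^{-1})\lambda_sD\,e^{-(1-o(1))\lambda_st}\prod_{s<r<s+1}\big(p(\lambda_rt)+o(1)\big).$$
The sum over the $\mathcal O(\log n)$ levels satisfying (4.4) is thus $\lesssim D\zeta(t)/t$. This follows by dominated convergence, which is uniform in $t$ by periodicity.

The levels with $\lambda_st>\log^2n$ contribute negligibly, by (4.2). Let $s_0$ be the least level with $\lambda_{s_0}t<n^{-1/3}$. The levels $s\ge s_0$ contribute at most $\mathbb P(\pi(w)\in U,\ x(s_0)\notin U)$, which is $\mathcal O(n^{-1/3})D/t+\mathrm{neg}$ by (4.3).

Hence (4.1) is $\lesssim D\zeta(t)/t$. Comparing this with (4.3) for $d=(1+\delta)\zeta(t)/t$ proves (a).

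*Step 6: Proof of* (b). Choose $L$ so that, for every $t$, the terms with $1/L\le\lambda_st\le L$ contribute at least $(1-\delta/4)\zeta(t)$ to $\zeta(t)$. Keep only these boundedly many levels in (4.1).

Put $G'=G_S((1+\kappa)t,\theta)$. Outside an event of probability $G'$ that depends only on $w$, we have $T(\bar x)\le T(\pi(w))<(1+\kappa)t$. Since $g$ vanishes outside $U$, formula (4.7) and Lemma 3.3 give
$$\mathbb P(E_{s,r})\ge\big(2e^{-(1+\kappa)\lambda_rt}-e^{-2\lambda_rt}-o(1)\big)\mathbb P(E_{s,r-h})-2G'-\mathrm{neg}.$$
Similarly, (4.5) and (4.6) give
$$\mathbb P(E_{s,s})\ge(2-o(1))(1-\omega^{-1})\lambda_sD\,e^{-(1+\kappa)\lambda_st}-2G'-\mathrm{neg}.$$
Here all $\lambda_rt\le L$. As $\kappa\to0$, the exponential factors converge uniformly to the positive factors appearing in $\zeta$. For sufficiently small fixed $\kappa$, (4.1) is therefore at least
$$(1-\delta/2)D\zeta(t)/t-CG'-\mathrm{neg}.$$
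Comparing this with (4.3) for $d=(1-\delta)\zeta(t)/t$ proves (b). □

### 4.2 Removing the Mass Condition

Proposition 4.1 concerns only solutions of large mass below a cap. The next result allows us to exclude all solutions.

**Proposition 4.2** *There is a constant $K$, depending only on the law of the entries, with the following property. Fix $\delta>0$. Let $S$ be a cone, and let $A,B$ be $l\times n$ matrices as in Assumption 2.1, with $l\ge\delta n$. Then*
$$\mathbb P(\exists x\in S:Ax=Bx)\le G_S(l/K,1)+\mathrm{neg}.$$

*Proof* Choose $C_1,c_1>0$ such that $\mathbb P(a_{ij}\ge z)\le C_1\omega^{-z}$ for all real $z$, and $\mathbb P(a_{ij}\ge z)\ge c_1\omega^{-z}$ for $z\ge0$.

Condition on $A$. A solution gives a point of the cone
$$\{(x,y)\in S\times\mathbb Z^l:\lfloor A\rfloor x\le y\}$$
satisfying the independent bounds $y_i\le\lfloor(Bx)_i\rfloor$. We have $\mathbb P((Bx)_i\ge0)\le\min(1,C_1T(x))$. By Lemma 3.2, the probability of solvability does not decrease when these bounds are replaced by
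$$y_i\le\lfloor\log_\omega(C_1T(x)/V_i)\rfloor,$$
where the $V_i$ are independent and uniform on $(0,1)$.

Let $I=\{i:V_i\ge1/2\}$. Outside a negligible event, $|I|\ge l/3$. Put $Z_j=|I|\,\omega^{-\max_{i\in I}a_{ij}}$. Every solution of the new system satisfies
$$\omega^{x_j}\le2\omega C_1T(x)Z_j/|I|.$$
Given $I$, the $Z_j$ are independent, and $\mathbb P(Z_j>z)\le e^{-c_1z}$ for $0<z\le|I|$. So we can couple them with independent exponential variables $\eta_j$ in such a way that, outside a negligible event, $Z_j\le\eta_j/c_1$ for all $j$. With $K=6\omega^2C_1/c_1$, we get
$$\omega^{x_j}\le\frac{KT(x)}{\omega l}\,\eta_j.$$
This inequality is invariant under integer shifts of $x$. Shift $x$ so that $l/K\le T(x)<\omega l/K$. Then $x_j\le\lfloor\log_\omega\eta_j\rfloor$ for all $j$, and the right-hand sides form a standard cap of intensity 1. □

### 4.3 Proof of Theorem 4.1

Let $G_k$ denote $G_S$ when $S$ is the integer solution set of the first $k$ equations. In particular, $G_0(t,\theta)=\mathbb P(T(w)\ge t)$. Below, $\delta>0$ is fixed and sufficiently small in terms of $\varepsilon$.

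(i) Let $\theta^*$ attain the maximum defining $\alpha_n$, and put $t=(1-\delta)n\sigma(\theta^*)/\theta^*$. By hypothesis,
$$m\,\zeta\big(t/(1-\delta)\big)\le(1-\varepsilon)n\sigma(\theta^*).$$
For small $\delta$ it follows that $\delta n+(1+\delta)m\zeta(t)\le\theta^*t$. Applying Proposition 4.1(a) $m$ times, and then (3.2), gives
$$G_m(t,\delta n/t)\ge G_0(t,\theta^*)-\mathrm{neg}=1-\mathrm{neg}.$$
In particular, an integer solution exists with probability $1-\mathrm{neg}$.

(ii) Put $m_1=\lceil(1+\varepsilon/2)\alpha_nn\rceil$. The function $\sigma(\theta)/\theta$ decreases continuously from $\infty$ to 0. So the equation
$$t=(1+\delta)n\sigma(\theta_0)/\theta_0$$
defines a decreasing function $\theta_0(t)$, with $t\theta_0(t)\le2n$. By (3.2), $G_0(t,\theta)$ is negligible, uniformly for $\theta\ge\theta_0(t)$.

By definition, $\alpha_n\ge\sigma(\theta_0(t))/\zeta(t/(1+\delta))$. For small $\delta$ and all $t$, this gives
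$$m_1(1-\delta)\zeta(t)/t\ge\theta_0(t).\tag{4.8}$$
For $0\le k\le m_1$, define
$$\beta_k(t)=(1-k/m_1)\theta_0(t)+\delta n/t.$$
Let $\kappa$ and $C$ be as in Proposition 4.1. For large $n$,
$$\beta_k(t)\le\beta_{k+1}(t)+(1-\delta)\zeta(t)/t,\qquad \beta_k((1+\kappa)t)\le\beta_{k+1}(t).\tag{4.9}$$
The first inequality is (4.8). The second holds because $\theta_0$ decreases and
$$\frac{\theta_0(t)}{m_1}\le\frac{2n}{m_1t}\le\frac{\kappa\delta n}{(1+\kappa)t}.$$

For integers $i\ge0$, put
$$g_k(i)=\sup\{G_k(t,\theta):\ \theta\ge\beta_k(t),\ \theta t\ge\delta(1+\kappa)^in\}.$$
Proposition 4.1(b) and (4.9) give
$$g_{k+1}(i)\le g_k(i)+Cg_k(i+1)+\mathrm{neg}.$$

Every $g_0(i)$ is negligible. Fix $i_0$ with $\delta(1+\kappa)^{i_0}\ge2$. Since $G_k\le G_0$ and $\sigma<1$, (3.2) shows that $g_k(i_0)$ is negligible uniformly in $k$. Sum the recursion over $k$ and use downward induction on $i$. As $m_1=\mathcal O(n)$ and $i_0$ is constant, $g_{m_1}(0)$ is negligible. That is,
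$$G_{m_1}(t,\theta)=\mathrm{neg}\qquad\text{uniformly for }\theta t\ge\delta n.$$

For small $\delta$, the number $l=m-m_1$ of remaining equations satisfies $l/K\ge\delta n$. Proposition 4.2 now bounds the probability of an integer solution by $G_{m_1}(l/K,1)+\mathrm{neg}$, which is negligible. □

### 4.4 Consequences

We first return to the integer max-linear optimization problem of [4].

**Corollary 4.1** *Let $(A|c)$ and $(B|d)$ have entries as in Assumption 2.1, let $f\in\mathbb R^n$, and fix $\varepsilon\in(0,1)$. Consider $f^Tx$ subject to*
$$Ax\oplus c=Bx\oplus d,\qquad x\in\mathbb Z^n.$$
*With probability $1-\mathrm{neg}$, the problem is feasible and unbounded above if $m\le(1-\varepsilon)\alpha_nn$, and infeasible if $m\ge(1+\varepsilon)\alpha_nn$.*

*Proof* If $x$ is an integer solution of $Ax=Bx$, then $x+k$ is feasible for all large integers $k$. Conversely, a feasible point gives an integer solution of $(A|c)z=(B|d)z$. Apply Theorem 4.1, noting that $\alpha_{n+1}/\alpha_n\to1$. □

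Rounding a real solution down to $(h\mathbb Z)^n$ preserves the equations. So $Ax=Bx$ has a real solution exactly when the system with entries $qa_{ij}$, $qb_{ij}$ has an integer solution. Theorem 4.1, with parameters $(1,\omega^h,\gamma)$ in place of $(q,\omega,\gamma)$, therefore gives a sharp threshold $\alpha_n^{\mathbb R}n$ for real solvability as well. We can now measure the cost of integrality.

**Corollary 4.2** *Fix $\omega$. As $q\to\infty$, uniformly in $n$ and $\gamma$, the threshold constants satisfy*
$$\alpha_n\sim\sigma^*\sqrt{\frac{(\omega+1)\log\omega}{2\pi(\omega-1)\,q}},\qquad\alpha_n^{\mathbb R}\to\frac12.$$

*Proof* In the sum defining $\zeta(t)$, put $z=\sqrt q\,\lambda_st$. These values form a geometric grid of ratio $\omega^{1/q}$. Since $p(u)=1-(1-e^{-u})^2$, the product in $\zeta$ tends to $e^{-bz^2}$ uniformly for bounded $z$, where $b=(1-\omega^{-2})/(2\log\omega)$. For $q\ge2$, the product is at most $\exp(-c\min(z^2,q))$ for a constant $c>0$, which controls the tails. The resulting Riemann sums give
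$$\zeta(t)\sim\frac{2(1-\omega^{-1})\sqrt q}{\log\omega}\int_0^\infty e^{-bz^2}\,dz=\sqrt{\frac{2\pi(\omega-1)q}{(\omega+1)\log\omega}}$$
uniformly in $t$ and $\gamma$. This proves the first statement.

For integer entries, $\zeta(t)=2\sigma(\lambda_0t)$. As the base $\omega^h$ tends to 1, the corresponding function $\sigma$ tends uniformly to $\int_0^\infty e^{-u}du=1$. This proves the second statement. □

Although the threshold is sharp, its dependence on $n$ cannot in general be removed.

**Corollary 4.3** *If $q=1$, then the sequence $\alpha_n$ has no limit.*

*Proof* Here
$$\alpha_n=\max_\theta\frac{\sigma(\theta)}{2\sigma(\lambda_0n\sigma(\theta)/\theta)}.$$
For real $n>0$, this is a continuous periodic function of $\log_\omega n$.

The function $y\mapsto\sigma(\omega^y)$ is analytic. It is not constant, because its Fourier coefficients are nonzero multiples of $\Gamma(1-2\pi\mathrm ik/\log\omega)$. Thus it has finitely many maximizers and minimizers in each period. Consequently, $\alpha_n$ takes the value $\sigma^*/(2\min\sigma)$ on a finite nonempty set in each period, and so is not constant. For integer $n\to\infty$, the fractional parts of $\log_\omega n$ accumulate at every point of $[0,1]$. □

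### 4.5 Inequalities with Real Entries

With independent continuously distributed entries, an equation almost surely has no integer solution. Inequalities still have a threshold at a linear number of rows.

**Theorem 4.2** *Let the entries of $A$ and $B$ be independent, with a common continuous distribution function satisfying $\mathbb P(a_{ij}>z)\sim\gamma\omega^{-z}$ as $z\to\infty$. Suppose that $m/n\to\alpha\in(0,\infty)$. The probability that $Ax\le Bx$ has an integer solution tends to 1 if $\alpha<\sigma^*$, and to 0 if $\alpha>\sigma^*$.*

*Proof* Put
$$H(z)=-\log\mathbb P(a_{ij}\le z),\qquad W(x,k)=\sum_iH((Bx)_i-k).$$
Given $B$, the system consists of the independent bounds
$$x_j\le F_j(x):=\big\lfloor\min_i((Bx)_i-a_{ij})\big\rfloor,$$
and $\mathbb P(F_j(x)\ge k)=e^{-W(x,k)}$. By Lemma 3.2, applied in both directions, we may replace them by
$$\tilde F_j(x)=\max\{k\in\mathbb Z:W(x,k)\le\eta_j\}.$$

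For fixed $\theta$, let $x^\theta_j=\lfloor\log_\omega(\eta_j/\theta)\rfloor$. This vector is independent of $B$. Put $y=Bx^\theta$ and $k_n=\log_\omega\log^2n$. With probability tending to one,
$$T(x^\theta)=(1+o(1))n\sigma(\theta)/\theta,\qquad\max_jx_j^\theta+1\le k_n,\qquad\min_iy_i\ge\tfrac12\log_\omega n.$$
For the last estimate, given the first two, each row fails with probability $e^{-\Omega(\sqrt n)}$.

Given $x^\theta$, the variables $\xi_i=\sum_jH(y_i-x_j^\theta)$ are independent and exponential with mean one. The tail assumption gives $\xi_i=(1+o(1))\gamma\omega^{-y_i}T(x^\theta)$. Hence, with probability tending to one and uniformly for $k\le k_n$,
$$W(x^\theta,k)=(1+o(1))\,\omega^k\frac{\sum_i\xi_i}{T(x^\theta)}=(1+o(1))\frac{\alpha}{\sigma(\theta)}\,\theta\omega^k.\tag{4.10}$$

If $\alpha<\sigma^*$, choose $\theta$ with $\sigma(\theta)>\alpha$. Then $W(x^\theta,x_j^\theta)\le\theta\omega^{x_j^\theta}\le\eta_j$ for all $j$, so $x^\theta$ is a solution.

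If $\alpha>\sigma^*$, choose an integer $L$ with $\omega^{1/L}<\alpha/\sigma^*$, and put $\theta_l=\omega^{l/L}$. Applying (4.10) with $\theta=\theta_l$ and $k=x_j^{\theta_{l+1}}+1$ gives
$$\tilde F(x^{\theta_l})\le x^{\theta_{l+1}}\qquad(0\le l<L).$$
By isotonicity, every solution $x\le x^{\theta_0}$ then satisfies $x\le x^{\theta_L}=x^{\theta_0}-1$. But any solution can be shifted to lie below $x^{\theta_0}$ with equality in some component. Hence there is no solution. □

### 4.6 An Example

Let the processing times be exponential with mean one, so that $\omega=e$. The Fourier expansion in the proof of Corollary 4.3 shows that $\sigma$ differs from $1-e^{-1}$ by a relative error below $7\cdot10^{-4}$.

If the times are rounded down to integers, then $0.5\le\alpha_n<0.501$, and $\alpha_n$ oscillates within this interval.

If the times are recorded in multiples of $1/q$, for large fixed $q$, then real starting times still satisfy about $n/2$ equations. Integer starting times satisfy only about $0.37\,n/\sqrt q$ equations. Recording two more decimal places thus divides the threshold by about ten.

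If the times are not rounded and the equations are relaxed to inequalities, then integer starting times exist for up to about $0.63\,n$ rows.

## 5 Conclusions

We found the threshold for integer solvability of random two-sided max-linear equations, for every fixed precision and every law of the entries satisfying Assumption 2.1. This also determines when the associated integer optimization problem is feasible, and how much is lost by requiring integrality. The main tool, Proposition 4.1, holds uniformly over all cones, so it may be of use for systems with further max-linear constraints.

We did not treat precision that grows with $n$, tails that are not exponential, or the behaviour inside the critical window. It would also be interesting to find the limiting behaviour of the minimum of $f^Tx$ below the threshold.
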